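# Minimax estimation of the log odds ratio for large sparse tables by cross-table smoothing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mantel–Haenszel estimating function; Minimax rate; Odds ratio; Sparse data

## Abstract

We consider $m$ Poisson tables, each with $m$ rows, $m$ columns and expected size of order $N$, where $1\le N\le m^2$. The row and column effects of each table, and a baseline association shared by the tables, are bounded but otherwise arbitrary. The log odds ratio between two balanced binary classifications varies over the tables with Hölder smoothness $\beta\ge1$. With $\gamma=\beta/(2\beta+1)$, the minimax mean absolute error for this function has order
$$\{(mN)^{-1}+N^{-3}\}^{\gamma}+\min\{N^{-1},(mN^{-6})^{\gamma}\},$$
apart from a factor of at most $\log^3m$ for the sparsest tables. The same holds with $\gamma=1/2$ for polynomial regression. Thus, as $m\to\infty$, uniformly consistent estimation is possible exactly when $N\to\infty$, although Mantel–Haenszel type equations are empty with high probability when $N=o(m^{1/2})$. The rate is attained by smoothing products of counts from different tables.

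## 1. Introduction

Whether an odds ratio changes along a series of tables is a basic question in the analysis of stratified studies (Zelen, 1971; Breslow, 1976). When the tables are small, their nuisance parameters cannot be estimated well. They are then removed by conditioning or by a Mantel–Haenszel estimating function (Breslow, 1981; Hanfelt and Liang, 1998). For $2\times2$ tables, Chen et al. (2011) let the log odds ratio be a smooth function and gave two estimators. One multiplies counts within a table. The other multiplies counts from different tables and relies on smooth margins. The two were about equally accurate in simulations. Without smooth margins, one might expect nothing to be gained beyond the exact elimination of nuisance parameters (see Lindsay, 1983). We show that for tables with many categories the gain can be the difference between a consistent estimator and an empty equation.

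Suppose that an $m\times m$ table is observed at each point $T_k=k/m$, $k=1,\ldots,m$. Row $i$ is an exposure category with status $x_i=\pm1$, and column $j$ is an outcome category with status $y_j=\pm1$. The counts $n_{ijk}$ are independent Poisson variables with
$$En_{ijk}=\frac{N}{m^2}f(i,j,k),\qquad f(i,j,k)=a_1(i,j)\,a_2(j,k)\,a_3(i,k)\exp\{x_iy_jg(T_k)\}.\tag{1}$$
The entries of $a_1,a_2,a_3$ are bounded away from zero and infinity, and are otherwise arbitrary. For two rows of opposite status and two columns of opposite status, the log odds ratio at $T_k$ is an unknown baseline value plus $4g(T_k)$. Our target is the centered function $g$. There are about $3m^2$ nuisance parameters and only of order $mN$ individuals.

Model (1) is a layer effect model (Goodman and Hout, 1998) and a three-way gravity model (Weidner and Zylkin, 2021). The likelihood theory of Haberman (1977) allows small expected counts, but needs a sample that is large relative to the number of parameters. The closest work is that of Resende et al. (2025), who eliminate the nuisance parameters within $2\times2\times2$ subtables. They prove consistency and asymptotic normality as the number of informative subtables grows. In (1), the expected number of such subtables is $O(N^4/m^2)$, which tends to zero when $N=o(m^{1/2})$. Bresler et al. (2025) showed that, below the corresponding exponent, a random three-uniform hypergraph can even be recovered from its two-way margins. We know of no earlier estimator or minimax rate for (1) in this range.

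We determine the minimax rate for all $1\le N\le m^2$, assuming balanced statuses and smoothness $\beta\ge1$. It has up to four regimes, and only the sparsest leaves a logarithmic gap. Our estimators use triangles of individuals taken from two tables, and pairs of such triangles. No smoothness of the margins is needed.

Section 2 constructs two estimators and bounds their risks. Section 3 gives the lower bound and compares the regimes. Section 4 contains a short discussion. The assumptions and proofs are in the Appendix.

## 2. New estimation approaches

We write $\langle X\rangle_k$ for the average of an array over $k$, similarly for other indices, and $\langle X\rangle$ for its overall average. Products of arrays are entrywise. Let $\|X\|_p=\langle|X|^p\rangle^{1/p}$. For a matrix, $\|X\|_{\rm op}$ is the largest singular value divided by $m$. We identify $g$ with the vector of values $g(T_k)$, and put
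$$\gamma=\frac{\beta}{2\beta+1},\qquad V_1=\frac1{mN}+\frac1{N^3},\qquad V_2=V_1+\frac m{N^6}.$$
The case in which $g$ is a polynomial of fixed degree is denoted by $\beta=\infty$, with $\gamma=1/2$.

### 2.1. Triangle equation based approach

Take two rows $i,i'$, two columns $j,j'$ and two tables $k,k'$. Call a cell even or odd according to its number of primes (Table 1).

**Table 1.** The cells of a $2\times2\times2$ subtable.

| | $j$, table $k$ | $j'$, table $k$ | $j$, table $k'$ | $j'$, table $k'$ |
|---|---|---|---|---|
| $i$ | even | odd | odd | even |
| $i'$ | odd | even | even | odd |

When $g=0$, the products of $f$ over the even cells and over the odd cells agree. This identity gives the Mantel–Haenszel type equations for (1). A nonzero term requires four occupied cells of the same parity, and the expected number of such configurations is $O\{m^6(N/m^2)^4\}=O(N^4/m^2)$.

We keep the identity but reduce its degree. Divide the individuals at random into a pilot sample, with probability $1/2$, and twelve further subsamples, each with probability $1/24$. These are independent Poisson samples.

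From the pilot sample, Lemma 1 constructs an initial estimator $\tilde g$ and weight matrices $W_1(i,j)$, $W_2(j,k)$, $W_3(i,k)$. The weights make each nuisance matrix close to a constant in operator norm, although its entries may remain far from constant. For a current estimate $\bar g$, put
$$F=f\,W_1W_2W_3\exp(-x_iy_j\bar g_k).$$
Each remaining subsample gives an independent unbiased estimate of $F$ by reweighting its counts. Define
$$\Psi_1=\prod_{c\ \rm even}F(c)-\prod_{c\ \rm even}\{F(c)-1\}.$$
This polynomial has degree three. Its leading terms involve a *triangle*, meaning three cells of the form $(i,j,\cdot)$, $(\cdot,j,k)$, $(i,\cdot,k)$. For $\nu=1$, and later for $\nu=2$, let
$$U_\nu(k)=\tfrac12\big\langle(x_i-x_{i'})(y_j-y_{j'})\Psi_\nu\big\rangle_{i,i',j,j',k'}.\tag{2}$$
Replacing the factors $F$ in each monomial by estimates from different subsamples gives an unbiased estimator $\hat U_\nu$.

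The vector $U_\nu$ approximates $g-\bar g$, so it remains to smooth. Divide the tables into $q=\lceil V_\nu^{-1/(2\beta+1)}\rceil$ consecutive blocks of nearly equal length. Let $\Pi$ be the least squares projection on the mean-zero vectors that are polynomials of degree below $\beta$ on each block. For $\beta=\infty$, use one block and the given degree. Let $\mathcal T$ denote truncation to $[-L,L]$ followed by centering, where $L$ bounds $|g|$. Set
$$S_\nu(\bar g)=\mathcal T\,\Pi(\bar g+\hat U_\nu),\qquad \hat g_1=S_1(\tilde g).$$

**Theorem 2.1.** *Under the assumptions in the Appendix,*
$$E\|\hat g_1-g\|_1\le C\,(V_1^\gamma+N^{-1}).$$

### 2.2. Paired-triangle equation based method

The term $N^{-1}$ arises partly from the discarded quartic product. Its leading part can be expressed through the margins of $F$. Put
$$H(i,j,k)=(\langle F\rangle_k-1)(\langle F\rangle_i-1)(\langle F\rangle_j-1).$$
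Let $\bar c$ be the cell of Table 1 that differs from $c$ in all three indices, and define
$$\Psi_2=\Psi_1+\sum_{c\ \rm odd}H(c)\{F(\bar c)-1\}+\sum_{\{c,c'\}\ \rm odd}H(c)H(c').\tag{3}$$
The last sum runs over the six pairs of distinct odd cells. Each of its terms involves two triangles with one common index. Since $\Psi_2$ has degree six, $\hat U_2$ uses six subsamples. Our second estimator is $\hat g_2=S_2\{S_2(\tilde g)\}$, with different subsamples in the two steps.

**Theorem 2.2.** *Under the assumptions in the Appendix,*
$$E\|\hat g_2-g\|_1\le C\,V_2^\gamma.$$

Both theorems are derived from Lemmas 1–3 in the Appendix.

**Remark 1.** The terms of $V_2$ are reciprocals of effective sample sizes. The data contain of order $mN$ individuals, $N^3$ triangles and $N^6/m$ pairs of triangles with a common index.

## 3. Optimality study

Let $R(m,N)=\inf_{\hat g}\sup E\|\hat g-g\|_1$. The infimum is over all estimators, and the supremum is over all $g,a_1,a_2,a_3$ allowed by the assumptions.

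**Theorem 3.1.** *Under the assumptions in the Appendix, for all sufficiently large $m$ and all $1\le N\le m^2$,*
$$c\left[V_1^\gamma+\min\left\{\frac1{N\log^3m},\Big(\frac m{N^6}\Big)^\gamma\right\}\right]\le R(m,N)\le C\left[V_1^\gamma+\min\left\{\frac1N,\Big(\frac m{N^6}\Big)^\gamma\right\}\right].$$

The upper bound follows by choosing between $\hat g_1$ and $\hat g_2$ according to $m$ and $N$. The lower bound is proved in the Appendix. The two bounds agree up to constants whenever $N\ge m^{\gamma/(6\gamma-1)}\log^3m$. Table 2 lists the regimes.

**Table 2.** Minimax rates, subject to the logarithmic factor in Theorem 3.1. The first boundary is $m^{2/7}$ for $\beta=2$ and $m^{1/4}$ for polynomial regression.

| Table size | General rate | $\beta=2$ | Polynomial $g$ |
|---|---|---|---|
| $1\le N\le m^{\gamma/(6\gamma-1)}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| $m^{\gamma/(6\gamma-1)}\le N\le m^{1/3}$ | $(m/N^6)^\gamma$ | $m^{2/5}N^{-12/5}$ | $m^{1/2}N^{-3}$ |
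| $m^{1/3}\le N\le m^{1/2}$ | $N^{-3\gamma}$ | $N^{-6/5}$ | $N^{-3/2}$ |
| $m^{1/2}\le N\le m^2$ | $(mN)^{-\gamma}$ | $(mN)^{-2/5}$ | $(mN)^{-1/2}$ |

Two conclusions involve no logarithms. As $m\to\infty$, uniformly consistent estimation is possible if and only if $N\to\infty$. The usual rate $(mN)^{-\gamma}$ is attainable if and only if $N/m^{1/2}$ is bounded away from zero.

**Remark 2.** Collapsing each table to a $2\times2$ table by status does not solve the problem. Let $m$ be divisible by four. In part (b) of the proof of Theorem 3.1, take one spike with a fixed small $\eta$, and let $u$ and $v$ sum to zero within each status class. Every collapsed cell then has mean $N/4$, whichever $g$ the spike represents.

## 4. Discussion

Cross-table products, which Chen et al. (2011) used with smooth margins, remain useful when the margins have no smoothness. In model (1) they give consistent estimators throughout $1\ll N\ll m^{1/2}$, where subtable conditioning has no data to work with. The use of a pilot estimate followed by polynomial corrections is in the spirit of Robins et al. (2008). Here the remainders are controlled by operator norms, as in the theory of quasi-random graphs (Chung et al., 1989).

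We have not removed the factor $\log^3m$ in the sparsest regime. The results assume Poisson sampling, equal dimensions, known smoothness and known bounds on the nuisance parameters. Limiting distributions and numerical performance remain to be studied.

## Appendix

**Assumptions:**

1. The number $m$ is even, $1\le N\le m^2$, and the statuses $x_i,y_j\in\{-1,1\}$ satisfy $\langle x\rangle=\langle y\rangle=0$.
2. The counts follow (1), and all entries of $a_1,a_2,a_3$ lie in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda>1$.
3. We have $\langle g\rangle=0$ and $|g|\le L$. For finite $\beta\ge1$, the derivative of $g$ of order $\lceil\beta\rceil-1$ is Hölder on $[0,1]$, with exponent $\beta-\lceil\beta\rceil+1$ and constant $L>0$. For $\beta=\infty$, $g$ is a polynomial whose degree is at most a fixed positive integer.

The numbers $N,\Lambda,L,\beta$ and the degree are known. Positive constants $c,C$ depend only on $\Lambda,L,\beta$ and the degree. We often use
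$$\|\langle X(j,k)Y(i,k)\rangle_k\|_2\le\|X\|_{\rm op}\|Y\|_2,\qquad\|X\|_{\rm op}\le\|X\|_2.\tag{4}$$
Multiplying rows or columns by bounded numbers changes these bounds only by a constant.

**Lemma 1.** *From the pilot sample one can construct $W_1,W_2,W_3$ with entries in $[c,C]$, and $\tilde g$ with $\langle\tilde g\rangle=0$ and $|\tilde g|\le C$, having the following property. There is a factorization $f=a_1^*a_2^*a_3^*e^{xyg}$ as in (1), with entries of $a_l^*$ in $[c,C]$, such that $\epsilon=\max_l\|a_l^*W_l-1\|_{\rm op}$ satisfies*
$$E\epsilon^4+E\|\tilde g-g\|_2^4\le CN^{-2}.$$

**Proof.** Say that an error has order $t$ if its fourth moment is at most $Ct^4$. Let $M_1=\langle f\rangle_k$, $M_2=\langle f\rangle_i$ and $M_3=\langle f\rangle_j$. Each iteration below uses a fresh part of the pilot sample, and we condition on the earlier parts.

*Step 1: estimating a weighted margin.* Let $Z$ be a known bounded matrix, and suppose that $M_lZ$ lies in a known box of matrices with bounded entries. We show that a fraction $\pi$ of the individuals gives an estimate in this box with operator norm error of order $1/(\pi\sqrt N)$.

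Take a $1/4$-net of the unit sphere of $\|\cdot\|_2$ with at most $9^m$ points. For $p,p'$ in the net, let $\psi$ be the matrix $p_ip'_j$ truncated at $\pm\sqrt N$, as in the light-pair argument of Friedman et al. (1989). Since $\langle|pp'-\psi|\rangle\le N^{-1/2}$, every bounded matrix $X$ satisfies
$$\|X\|_{\rm op}\le2\max_\psi|\langle X\psi\rangle|+CN^{-1/2}.$$
Let $\hat M_l$ be the unbiased sample margin. The variable $\langle(\hat M_l-M_l)Z\psi\rangle$ is a centered Poisson sum, with variance at most $C/(\pi mN)$ and jumps at most $C\sqrt N/(\pi mN)$. By Bernstein's inequality and a union bound, its largest absolute value over $\psi$ has order $1/(\pi\sqrt N)$. Hence a matrix $X$ in the box that minimizes $\max_\psi|\langle(X-\hat M_lZ)\psi\rangle|$ has the stated accuracy.

*Step 2: proportional fitting.* For $\phi=\{\phi_1(i,j),\phi_2(j,k),\phi_3(i,k),\phi_4(k)\}$, put
$$\Phi(\phi)=\phi_1+\phi_2+\phi_3+xy\phi_4,\qquad G\phi=\big(\langle M_2\phi_2\rangle_k,\ \langle M_3\phi_3\rangle_i,\ \langle M_3\phi_3\rangle_k,\ \langle\phi_4\rangle\big).$$
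We first find a bounded $\phi^*$ with $f=M_1M_2M_3e^{\Phi(\phi^*)}$, $G\phi^*=0$ and $\phi^*_4=g$. Start from $\phi_l=\log(a_l/M_l)$ for $l\le3$. Move the $M_3$-weighted least squares fit $p_i+p'_k$ of $\phi_3$ into $\phi_1$ and $\phi_2$. Then move the $M_2$-weighted mean of $\phi_2$ over $k$ into $\phi_1$. Since $M_3$ is bounded above and below, the normal equations give $\operatorname{osc}p\le C+(1-c)\operatorname{osc}p'$ and the reverse inequality. Thus $p,p'$ may be taken bounded, and so is $\phi^*$.

Next we show that every $\phi$ satisfies
$$\sum_l\|\phi_l\|_2\le Ct,\qquad\text{where }t=\|\Phi(\phi)\|_2+\|G\phi\|_2.\tag{5}$$
In this paragraph, $O(t)$ refers to $\|\cdot\|_2$. The three-factor component of $\Phi$ is $xy(\phi_4-\langle\phi_4\rangle)$, so $\phi_4=O(t)$. Averaging $\Phi$ over $j$ gives $\phi_3=p_i+p'_k+O(t)$, where we may take $\langle p\rangle=0$. Then
$$c\|p+p'\|_2^2\le|\langle M_3\phi_3(p+p')\rangle|+Ct\|p+p'\|_2\le Ct\|p+p'\|_2,$$
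so $\phi_3=O(t)$. It follows that $\phi_2-\langle\phi_2\rangle_k=O(t)$. The first component of $G\phi$ now gives $\phi_2=O(t)$, and hence $\phi_1=O(t)$.

Consider the function
$$J(\phi)=\langle M_1M_2M_3e^{\Phi}-f\Phi\rangle+\tfrac12\|G\phi\|_2^2$$
on a fixed bounded box containing $\phi^*$. Use the squared norm $\sum_{l\le3}\langle M_l\phi_l^2\rangle+\langle\phi_4^2\rangle$. By (5), the Hessian of $J$ has eigenvalues in $[c,C]$. The gradient vanishes at $\phi^*$, and its four components are
$$\langle M_2M_3e^\Phi\rangle_k-1,\qquad \langle M_1M_3e^\Phi\rangle_i-1+\langle M_2\phi_2\rangle_k,$$
$$\langle M_1M_2e^\Phi\rangle_j-1+\langle M_3\phi_3\rangle_i+\langle M_3\phi_3\rangle_k,\qquad\langle xy(M_1M_2M_3e^\Phi-f)\rangle_{i,j}+\langle\phi_4\rangle.$$

Estimate the matrices $M_le^{\phi_l}$ by Step 1. Because $e^{xy\phi_4}=\cosh\phi_4+xy\sinh\phi_4$, inequality (4) shows that the product terms then have $\|\cdot\|_2$ errors of order $1/(\pi\sqrt N)$. The other unknown terms are averages of $f$ over a slice, with known bounded weights. Their sample versions have errors of the same order.

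A gradient step with a small fixed step size contracts the distance to $\phi^*$ by a factor $\theta<1$. Truncation to the box does not increase that distance. Make $R=\lceil C\log(2N)\rceil$ truncated steps with estimated gradients, using the fraction $c(R-r+1)^{-2}$ at step $r$. By Minkowski's inequality, the final iterate $\tilde\phi$ has error of order
$$\theta^R+N^{-1/2}\sum_{r\le R}\theta^{R-r}(R-r+1)^2\le CN^{-1/2}.$$
Set $\tilde g=\tilde\phi_4-\langle\tilde\phi_4\rangle$ and $a^*_l=M_le^{\phi_l^*}$.

*Step 3: the weights.* Put $A=M_le^{\tilde\phi_l}$, so that $\|A-a_l^*\|_2$ has order $N^{-1/2}$. Choose constants $\kappa>0$ and $\theta<1$ with $0\le1-\kappa A\le\theta$. Let $Z_0=1$. Given $Z_r$, let $Z_{r+1}$ be the estimate of $(1-\kappa A)Z_r$ obtained from Step 1, with entries in $[0,\theta^{r+1}]$, using the fraction $c(r+1)^{-2}$. By scaling, its error has order $\theta^r(r+1)^2N^{-1/2}$.

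With $R=\lceil C\log(2N)\rceil$, set $W_l=\kappa\sum_{r<R}Z_r$. Its entries lie in $[\kappa,\kappa/(1-\theta)]$, and
$$AW_l-1=-Z_R+\sum_{r<R}\{Z_{r+1}-(1-\kappa A)Z_r\}.$$
The operator norm of this matrix has order $N^{-1/2}$. By (4), so does that of $(a_l^*-A)W_l$. The fractions used sum to at most $1/2$ when $c$ is small. □

**Lemma 2.** *Let $F=b_1(i,j)b_2(j,k)b_3(i,k)e^{x_iy_jd_k}$, where the $b_l$ and $d$ are bounded by $C$ and $\langle d\rangle=0$. Put $\epsilon=\max_l\|b_l-1\|_{\rm op}$. Then, for $\nu=1,2$,*
$$\|U_\nu-d\|_1\le C(\epsilon^{\nu+1}+\epsilon\|d\|_2+\|d\|_2^2).$$

**Proof.** Fix $z$ with $|z_k|\le1$, and put $\Delta=(x_i-x_{i'})(y_j-y_{j'})(z_k-z_{k'})$. The polynomial $\Psi_\nu$ is unchanged when $j,j'$ and $k,k'$ are interchanged together. Hence
$$\langle zU_\nu\rangle=\tfrac14\langle\Delta\Psi_\nu\rangle.$$
It suffices to bound $\langle z(U_\nu-d)\rangle$ uniformly in $z$. In Steps 1 and 2 we take $d=0$.

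*Step 1: the quartic product.* Regard $i,i',j,j',k,k'$ as the vertices of an octahedron, with each index opposite its primed version. The cells are its faces. The four even faces partition its twelve edges. Thus $\prod_{\rm even}F$ contains each edge factor once and is symmetric in $i,i'$, which gives $\langle\Delta\prod_{\rm even}F\rangle=0$.

Write $\xi_l=b_l-1$, and let $\xi_e$ be the corresponding factor on edge $e$. Then
$$\Big\langle\Delta\prod_{\rm even}(F-1)\Big\rangle=\sum_S\Big\langle\Delta\prod_{e\in S}\xi_e\Big\rangle,\tag{6}$$
where $S$ ranges over the edge sets that contain an edge of every even face.

If two opposite vertices have the same neighbors in $S$, the term is zero, since interchanging them reverses the sign of $\Delta$. If $S$ contains an induced path with three edges, the term is $O(\epsilon^3)$. To see this, expand $\Delta$ and fix the indices outside the path. What remains is a product of three matrices of operator norm at most $\epsilon$, separated by bounded diagonal matrices. The same bound holds if $S$ contains an induced two-edge path together with an edge in another component.

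We classify the remaining sets $S$.

Suppose first that $S$ has no induced two-edge path. It is then a disjoint union of complete graphs. Having at least four edges, it contains a full face. Since it meets all even faces, it consists of a full odd face and some edges of the opposite face.

Otherwise, all edges of $S$ lie in one component. A connected graph with at least two vertices and no induced three-edge path splits into two nonempty vertex sets, with every edge between them present (Seinsche, 1974). Opposite vertices cannot lie on different sides. One side is therefore contained in a single opposite pair. It cannot be the whole pair, whose members would have the same neighbors. So it is one vertex $p$, adjacent to all other vertices of the component.

Those other vertices lie on the four-cycle around $p$. Suppose that $S$ contains two adjacent edges of this cycle. Their outer ends are opposite, so they must differ in adjacency to the fourth vertex of the cycle. This produces an induced three-edge path, which was excluded. Hence the edges of $S$ on the cycle are disjoint. They must include an edge of each of the two even faces that avoid $p$. Thus $S$ is exactly the union of the two odd faces at $p$.

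Let $\xi(c)$ be the product $\xi_1\xi_2\xi_3$ at cell $c$. We have shown that (6) equals
$$\Big\langle\Delta\Big[\sum_{c\ \rm odd}\xi(c)\{F(\bar c)-1\}+\sum_{\{c,c'\}\ \rm odd}\xi(c)\xi(c')\Big]\Big\rangle+O(\epsilon^3).\tag{7}$$

*Step 2: replacement by margins.* Consider bounded matrices $X_1(i,j),X_2(j,k),X_3(i,k)$ with operator norms $O(\epsilon)$. Multiply their product by bounded functions of single indices, and average over any two indices. The result has $\|\cdot\|_2$ norm at most $C\epsilon\min_l\|X_l\|_2$. Indeed, one can average first over an index of the matrix attaining the minimum and use (4).

By (4), the matrix $\langle F\rangle_k-1-\xi_1=b_1(\langle b_2b_3\rangle_k-1)$ has $\|\cdot\|_2$ norm $O(\epsilon)$. The same is true for the other margins. Therefore such two-index averages are $O(\epsilon)$ for $\xi$ and $H$, and $O(\epsilon^2)$ for $H-\xi$. Also, the full average of $F-1$ against a bounded product of single-index functions is $O(\epsilon)$.

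Two odd cells share exactly one index, and opposite cells share none. The Cauchy–Schwarz inequality now shows that (7) is $O(\epsilon^2)$, and that replacing $\xi$ by $H$ changes it by $O(\epsilon^3)$. By the definitions of $\Psi_1$ and $\Psi_2$, the lemma holds for $d=0$.

*Step 3: general $d$.* Expand $\Psi_\nu$ into monomials, using a new index for each marginal average. Within a monomial, no two cells share two index variables. Taylor expansion in $d$ gives the value at $d=0$, a linear term, and a remainder $O(\|d\|_2^2)$.

In the linear term, replace the factors $b_l$ by $1$ one at a time. When all indices except the two belonging to that factor are fixed, the other factors separate into functions of single indices. Each replacement therefore costs $O(\epsilon\|d\|_2)$.

What remains is the derivative of $\langle zU_\nu\rangle$ at $F\equiv1$ in the direction $xyd$. Only $\prod_{\rm even}F$ contributes, and each of its four factors contributes $\langle zd\rangle/4$. □

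**Lemma 3.** *Conditionally on bounded weights and a bounded $\bar g$, every vector $z$ satisfies $\operatorname{Var}\langle z\hat U_\nu\rangle\le CV_\nu\|z\|_2^2$.*

**Proof.** Write each estimate of $F$ as $F$ plus noise. The noise entries are independent across cells and subsamples, with variance at most $Cm^2/N$.

Expand a monomial, and consider a term with $r\ge1$ noise factors involving $s$ distinct index variables. The noise products for different values of these indices are orthogonal. The term thus has variance at most $C(m^2/N)^rm^{-s}\|z\|_2^2$.

If its noise cells contain no triangle, then $s\ge2r+1$, which gives a multiple of $(mN)^{-1}$. If they contain one triangle, then $r\ge3$ and $s\ge2r$, which gives $N^{-3}$. Two triangles occur only in the last sum of (3), with $r=6$ and $s=11$, which gives $m/N^6$. □

**Proof of Theorems 2.1 and 2.2.** The estimators are bounded, so we may assume $V_\nu\le1$. Since $\beta\ge1$ and $N\le m^2$, we have $q\le\min(m,2N)$. The kernel of polynomial projection on a block is bounded by $C$ divided by the block length. Consequently,
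$$\|\Pi z\|_1\le C\|z\|_1,\qquad\|\Pi z\|_2\le C\sqrt q\,\|z\|_1,\qquad\max|\Pi g-g|\le CV_\nu^\gamma,$$
where the last bound uses Taylor's theorem. With $d=g-\bar g$,
$$\Pi(\bar g+\hat U_\nu)-g=(\Pi g-g)+\Pi(U_\nu-d)+\Pi(\hat U_\nu-U_\nu).$$
By Lemma 3, the last term has mean squared norm at most $CqV_\nu\le CV_\nu^{2\gamma}$. The map $\mathcal T$ at most doubles the error in either norm. Lemmas 1 and 2 now give Theorem 2.1.

They also show that $d=g-S_2(\tilde g)$ satisfies $E\|d\|_2^2\le C(V_2^{2\gamma}+q/N^2)$. A second application of Lemma 2 gives
$$E\|\hat g_2-g\|_1\le C\big(V_2^\gamma+\sqrt q\,N^{-3/2}+q/N^2\big).$$
Since $q\le2N$ and $N^{-3}\le V_2$, the last two terms are at most $C\sqrt{qV_2}\le CV_2^\gamma$. □

For the lower bound we expand mixture likelihoods over configurations of cells. The leading role of cycles is familiar from sparse block models (Mossel et al., 2015).

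Put $\eta=(c_0/N)^{1/2}$, where $c_0$ is a small constant. The constants $C$ below do not depend on $c_0$. Call a sequence of $r$ cells *admissible* if each cell shares at least two of its three indices with other members of the sequence. Such a sequence has at most $2r$ distinct indices. Equality holds exactly when each cell has one private index and every other index occurs twice. The sequence is then a union of cycles that have no index in common.

**Lemma 4.** *Let $0<f^0\le C$, and let $\mathbb P_f$ be the law of the counts with means $Nf/m^2$. For a finitely supported signed measure $\mu$ on arrays $\delta>-1$, put*
$$\mathbb Q=\int\mathbb P_{f^0(1+\delta)}\,d\mu,\qquad\mathcal K(c_1,\ldots,c_r)=\int\prod_{l=1}^r\delta(c_l)\,d\mu.$$
*Suppose that $\mathcal K$ vanishes unless the sequence is admissible and meets a given set of at most $m/q$ tables, where $1\le q\le m$. Suppose also that $|\mathcal K|\le(C\eta)^r$ always, and that $|\mathcal K|\le\vartheta(C\eta)^r$ on unions of disjoint cycles. Then, for small $c_0$ and large $m$,*
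$$\|\mathbb Q\|_{\rm TV}\le Cc_0\,q^{-1/2}(\vartheta+m^{-1/2}).$$

**Proof.** With $\lambda=Nf^0/m^2$, the Cauchy–Schwarz inequality under $\mathbb P_{f^0}$ gives
$$\|\mathbb Q\|_{\rm TV}^2\le\iint e^{\sum_c\lambda_c\delta_c\delta'_c}\,d\mu\,d\mu=\sum_r\frac1{r!}\sum_{c_1,\ldots,c_r}\mathcal K^2\prod_l\lambda_{c_l}.$$
There are at most $8^r(2r)^{r+s}$ ways to partition the $3r$ index positions into $2r-s$ classes. Each has at most $(r/q)m^{2r-s}$ labelings that meet the given tables. For $2\le r\le m/4$, the $r$th term is therefore at most
$$\frac rq(Cc_0)^r\Big\{\vartheta^2+\sum_{s\ge1}(2r/m)^s\Big\}\le\frac rq(Cc_0)^r\Big(\vartheta^2+\frac{4r}m\Big).$$
For $r>m/4$, it is at most $(Cc_0m)^r/r!\le(Cc_0)^r$. The terms with $r<2$ vanish. Summing over $r$ proves the claim. □

**Proof of the lower bound in Theorem 3.1.** For $q\le m/2$, take $q$ disjoint blocks of $\lfloor m/q\rfloor$ consecutive tables. On block $b$, let $\varphi_b$ be a rescaled smooth bump, odd about the center of the block, with $|\varphi_b|\le1$ and $\|\varphi_b\|_1\ge c/q$. Write $\varphi_\omega=\sum_b\omega_b\varphi_b$. For $\omega\in[-1,1]^q$, the function $\tau\varphi_\omega$ satisfies Assumption 3 if $\tau\le cq^{-\beta}$. When $\beta=\infty$, take $q=1$ and $\varphi_1(k)=T_k-\langle T\rangle$; the requirement is then $\tau\le c$.

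We use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Suppose that laws indexed by $\omega\in\{-1,1\}^q$ are within total variation distance $1/2$ whenever their indices differ in one coordinate. Then every estimator has $E\|\hat g-\tau\varphi_\omega\|_1\ge c\tau$ on average over $\omega$.

*(a) The term $(mN)^{-\gamma}$.* Take $a_l=1$, $q=\lceil(mN)^{1/(2\beta+1)}/4\rceil$ and $g=\tau\varphi_\omega$, where $\tau=c\{q/(mN)\}^{1/2}$. Neighboring laws have Kullback–Leibler divergence at most $C\tau^2mN/q$, which is small. Hence $R(m,N)\ge c(mN)^{-\gamma}$.

*(b) The term $N^{-3\gamma}$.* By (a), we may assume $N\le m^{1/2}$. Given amplitudes $\alpha_1(i,j),\alpha_2(j,k),\alpha_3(i,k)$ and independent uniform signs $u_i,v_j,w_k$, define a *spike* by
$$P=\frac{(1+\alpha_1u_iv_j)(1+\alpha_2v_jw_k)(1+\alpha_3u_iw_k)}{1+\alpha_1\alpha_2\alpha_3}=1+\bar\alpha_1u_iv_j+\bar\alpha_2v_jw_k+\bar\alpha_3u_iw_k.\tag{8}$$
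Here $\bar\alpha_1=(\alpha_1+\alpha_2\alpha_3)/(1+\alpha_1\alpha_2\alpha_3)$, and similarly for $\bar\alpha_2,\bar\alpha_3$. Different spikes have independent signs. If $1+\delta$ is a product of spikes, every term of $\delta(c)$ carries random signs at two or more indices of $c$. Its moments therefore vanish on sequences that are not admissible.

Let $q=\lceil N^{3/(2\beta+1)}\rceil$. Take $f$ to be the product of $D=\lceil\sqrt q\,\rceil$ spikes with amplitudes
$$\big(\eta x_iy_j,\ \ \eta,\ \ -\eta^{-2}\tanh\{\eta^3\varphi_\omega(k)\}\big).$$
Since $(1-xy\tanh t)^{-1}=e^{xyt}\cosh t$, this has the form (1) with $g=D\eta^3\varphi_\omega$. We have $D\eta\le C\sqrt{c_0}$ and $D\eta^3\asymp c_0^{3/2}N^{-3\gamma}$. Thus Assumptions 2 and 3 hold for small $c_0$.

Reverse $\omega_b$ in one spike at a time, conditioning on the other spikes. Lemma 4, with $\vartheta=1$, bounds the total change in the mixture law by $CDc_0q^{-1/2}\le Cc_0$. Hence $R(m,N)\ge cN^{-3\gamma}$.

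*(c) The term $\tau_0=\min\{(N\log^3m)^{-1},(m/N^6)^\gamma\}$.* By (b), we may assume $\tau_0\ge N^{-3\gamma}$. This implies $\log^6m\le N\le m^{1/3}$. Put
$$q=\lfloor\tau_0^{-1/\beta}\rfloor,\qquad\rho=\frac1{100\log m},\qquad D=\lfloor(\tau_0N^3/\rho)^{1/2}\rfloor,\qquad\tau=\rho D^2\eta^6.$$
Then
$$q\le m^{1/2},\qquad\tau\asymp c_0^3\tau_0,\qquad D\eta^2\le\frac{10c_0}{\log m},\qquad\rho^2D^2\ge c\log^8m.\tag{9}$$

*The prior.* Let $h:\mathbb R\to[-1,1]$ be smooth with bounded derivatives, with $h(t)=t$ for $|t|\le1/2$. For $\omega\in[-1,1]^q$, draw independent centered normal pairs $(X_k,X'_k)$ with variances $\rho$ and covariance $\rho\varphi_\omega(k)$. Let $f$ be the product of three families of spikes:

1. $D$ spikes with amplitudes $(\eta x_i,\ \eta,\ \eta\sigma_k)$, where the signs $\sigma_k$ have means $h(X_k)$.
2. $D$ spikes with amplitudes $(\eta y_j,\ \eta,\ \eta\sigma'_k)$, where the signs $\sigma'_k$ have means $h(X'_k)$.
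3. $D^2$ spikes with amplitudes $(\eta^2x_iy_j,\ \eta^2,\ -\eta^{-4}\tanh\{\eta^6\varphi_\zeta(k)\})$, where the signs $\zeta_b$ have means $\rho\omega_b$.

Each spike has its own signs, and all signs are independent given $X,X'$. We assign one spike of the third family to each pair of spikes taken from the first two. Its purpose is to cancel their joint effect on triangles.

In the first two families, the denominators in (8) depend on only two indices. Thus $f$ has the form (1) with $g=\eta^6\sum_bZ_b\varphi_b$, where $Z_b$ is the sum of the $D^2$ signs $\zeta_b$.

Given the amplitudes, each entry of $\log a_l$ is a sum of independent terms. Its mean and the sum of the squared ranges of its terms are both $O(D\eta^2)$. Hoeffding's inequality and (9) show that, outside an event of probability $O(m^{-10})$, Assumption 2 holds and $\max_b|Z_b|\le2\rho D^2$. The latter bound gives Assumption 3. All $|X_k|$ and $|X'_k|$ are at most $1/2$ outside another event of probability $O(m^{-10})$. Finally,
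$$E\|g-\tau\varphi_\omega\|_1\le\eta^6D=o(\tau).\tag{10}$$

*The derivative of the mixture.* We differentiate the law of the counts in $\omega_b$. The derivative of a bivariate normal expectation in the covariance is the expectation of the mixed second derivative (Plackett, 1954). The derivative of the law is therefore $\rho$ times a sum of $D^2$ terms, one for each assigned triple of spikes.

For one triple, condition on $X,X'$, on all other spikes, and on its signs $\zeta_{b'}$ with $b'\ne b$. Let $\mu_k,\mu'_k,\mu''$ be the means of its signs $\sigma_k,\sigma'_k,\zeta_b$. Outside an event of probability $O(m^{-10})$, the other spikes have a bounded product $f^0$ and $h'(X_k)=h'(X'_k)=1$ for all $k$. The term is then obtained by applying the operator
$$\mathcal D+\frac\partial{\partial\mu''},\qquad\mathcal D=\sum_k\varphi_b(k)\frac{\partial^2}{\partial\mu_k\,\partial\mu'_k},\tag{11}$$
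to the conditional law. Differentiation in the mean of a sign amounts to taking half the difference between its two values. On the exceptional event, the term thus has total variation norm at most $Cm$.

Let $1+\delta$ be the product of the three spikes, and let $\mathcal K$ be the result of applying (11) to $E\prod_l\delta(c_l)$. It vanishes unless the sequence is admissible and meets block $b$. At most $r+1$ terms of (11) contribute, so $|\mathcal K|\le(C\eta)^r$. We show next that Lemma 4 applies with $\vartheta=\eta^4$.

*Cancellation on cycles.* Given $\zeta_b$, the moment factors over disjoint cycles. For a cycle $\Gamma$ of length $s$, averaging over $u,v,w$ forces all its cells to use the same nonempty subset of the three spikes. Its factor is therefore
$$K(\Gamma)=(1+\kappa_1)(1+\kappa_2)(1+\kappa_3)-1,\qquad|K(\Gamma)|\le(C\eta)^s.$$
Here $\kappa_l$ is the product around $\Gamma$ of the coefficients in (8) of spike $l$, taking in each cell the coefficient of its two shared indices. For $l=1,2$, this product is averaged over $\sigma$ or $\sigma'$.

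Write $[Y]$ for half the difference between the values of $Y$ at $\zeta_b=1$ and at $\zeta_b=-1$. There are three cases.

- If $s=2$, the leading term of each $\kappa_l$ is a squared amplitude, which does not depend on the signs. Hence $\partial\k_1/\partial\mu_k$ and $\partial\kappa_2/\partial\mu'_k$ are $O(\eta^3)$, and $[\kappa_3]=O(\eta^6)$.
- If $s=3$, the shared indices are a row $i$, a column $j$ and a table $k$. Then $\kappa_1=\eta^3x_i\mu_k+O(\eta^4)$ and $\kappa_2=\eta^3y_j\mu'_k+O(\eta^4)$, with the same remainder bounds after differentiation. Also $[\kappa_3]=-\eta^6x_iy_j\varphi_b(k)+O(\eta^8)$.
- If $s\ge4$, both $\mathcal DK$ and $[K]$ are bounded by $(C\eta^2)^s\le\eta^4(C\eta)^s$.

Put $\chi(\Gamma)=\eta^6x_iy_j\varphi_b(k)$ when $s=3$, and $\chi(\Gamma)=0$ otherwise. In every case,
$$|\mathcal DK-\chi|+\big|[K]+\chi\big|\le\eta^4(C\eta)^s,\qquad|\mathcal DK|+\big|[K]\big|\le\eta^3(C\eta)^s.\tag{12}$$
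Disjoint cycles have no table in common, so the two derivatives in $\mathcal D$ must act on the same cycle. Hence
$$\mathcal K=E_{\zeta_b}\sum_\Gamma\mathcal DK(\Gamma)\prod_{\Gamma'\ne\Gamma}K(\Gamma')+\Big[\prod_\Gamma K(\Gamma)\Big].$$
Expand the last difference by telescoping. By the second bound in (12), setting $\zeta_b=1$ in all undifferentiated factors costs at most $\eta^6(C\eta)^r$. The terms $\chi$ then cancel by the first bound. Thus $|\mathcal K|\le\eta^4(C\eta)^r$, as required.

*Conclusion.* Apply Lemma 4, sum over the triples, and integrate over $\omega_b\in[-1,1]$. Neighboring mixture laws are within
$$C\rho D^2\{c_0q^{-1/2}(\eta^4+m^{-1/2})+m^{-9}\}\le Cc_0\{\tau_0N+\tau_0^{1/(2\gamma)}N^3m^{-1/2}\}+o(1)$$
in total variation. By the definition of $\tau_0$, this is at most $Cc_0+o(1)$, and hence below $1/2$.

We may restrict attention to estimators bounded by $L$, and $|g|\le\eta^6D^2\le1$ under the prior. Draws that violate the assumptions thus contribute $O(m^{-10})=o(\tau)$ to the average risk. Assouad's lemma and (10) give $R(m,N)\ge c\tau_0$. Combining (a), (b) and (c) completes the proof. □
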